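\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\prf}{\vskip 5pt\noindent{\bf\em Proof.} }

\begin{document}

\begin{frontmatter}

\title{If two pulse-coupled oscillators are neutral, can three synchronize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"orgers observed that two theta neurons exchanging charge injections are neutral: they keep their phase difference forever, although the infinitesimal phase response function predicts synchrony. We ask what three identical, all-to-all coupled oscillators do when two are neutral. We assume that a pulse acts on the phase by a $C^\infty$ diffeomorphism, and that the phase response is positive except at firing, where it vanishes to finite order at least two. The triple is then governed by an area-preserving twist map, and there is an exact dichotomy. If the action of a pulse is the time-one map of a $C^1$ vector field, three distinct phases stay a positive distance apart forever. If it is not, they synchronize in the mean, that is, up to increasingly rare phase slips, from a set of initial states of measure zero and full Hausdorff dimension. Charge injection into a time-symmetric one-dimensional neuron with such a response falls in the first case at every strength. Yet for weak pulses its infinitesimal phase response function predicts that every nearly synchronous triple synchronizes in the mean. The same neuron can also be moved into the second case by a change that affects neither the neutrality of pairs nor any term of the expansion in the pulse strength.
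\end{abstract}

\end{frontmatter}

\section{Phase response functions, neutral pairs, and triples}

The main example of B\"orgers \cite{borgers} rests on an identity: for two theta neurons \cite{EK}, an exchange of pulses restores the phase difference exactly. Many phase response functions share this property, and the strobe map of a pair cannot distinguish between them. This paper determines, in the class described below, which of them allow three oscillators to synchronize. We begin with the setting.

\subsection{Phase response functions}

An oscillator has a phase $\varphi\in[0,1]$ that grows at unit speed. On reaching $1$, it fires and restarts at $0$. A pulse received at phase $\varphi$ moves the phase to
$$
h(\varphi)=\varphi+g(\varphi),
$$
where $g$ is the {\em phase response function}. We display the pulse strength $\epsilon$ only when it varies. Our standing assumptions are that
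\begin{gather}
h \mbox{ is a $C^\infty$ diffeomorphism of $[0,1]$ with } h'>0, \label{A1}\\
g>0 \mbox{ on } (0,1), \label{A2}\\
g(\varphi) \mbox{ and } g(1-\varphi) \mbox{ are both } c\varphi^p+O(\varphi^{p+1}) \mbox{ as } \varphi\to0, \label{A3}
\end{gather}
for some $c>0$ and some integer $p\ge2$. In particular $g$ and $g'$ vanish at firing. It is argued in \cite[Section 2.2]{borgers} that this is a natural condition for neurons. The theta neuron has $p=2$.

\subsection{Neutral pairs}

Put $b(\varphi)=1-h(1-\varphi)$. For two coupled oscillators, the {\em strobe map}, which updates the phase of one from each firing of the other to the next, is $F=h\circ b$; see \cite{borgers,peskin}. We call $h$ {\em neutral} if $F$ is the identity, that is, if
\begin{equation}
\label{neutral}
h^{-1}(\varphi)=1-h(1-\varphi).
\end{equation}

\subsection{Three interacting oscillators}

Now let each of three identical oscillators send its pulses to both others. Just after a pulse has been delivered, write the phases as $0\le x\le 1-y\le 1$. The {\em state} $(x,y)$ belongs to the triangle
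$$
\Delta=\{x\ge0,\ y\ge0,\ x+y\le1\}.
$$
The {\em gaps} between neighbors on the phase circle are $x$, $y$ and $1-x-y$. The interior of $\Delta$ consists of the states with three distinct phases, and its corners represent synchrony.

The next firing occurs after time $y$, and leaves the system in the state
$$
G(x,y)=\big(h(y),\,1-h(x+y)\big).
$$
The {\em firing map} $G$ is a diffeomorphism of $\Delta$ that permutes the corners cyclically, and likewise the edges. A full round of firings is $P=G^3$. With $q=h(x+y)-h(y)$, substitution gives
\begin{equation}
\label{P}
P(x,y)=\Big(h(b(q)),\ b\big(b(h(x+y))-b(q)\big)\Big).
\end{equation}
By (\ref{A3}), near the origin,
\begin{gather}
P(x,y)=(x,y)+(\partial_yH_0,-\partial_xH_0)+O\big((x+y)^{p+1}\big), \label{Pexp}\\
H_0(x,y)=\frac{c}{p+1}\left((x+y)^{p+1}-x^{p+1}-y^{p+1}\right). \nonumber
\end{gather}
So synchrony is a degenerate saddle. Neutrality of the pair adds the following structure.

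\begin{lemma}
\label{lem:twist}
Let $h$ be neutral, and use the coordinates $x$ and $z=h(y)$. Then $\Delta$ becomes $D=\{0\le z\le1,\ 0\le x\le h(1-z)\}$, and
\begin{equation}
\label{twist}
G(x,z)=\big(z,\ h(1-z)-x\big).
\end{equation}
This map preserves area. The reflection $(x,z)\mapsto(z,x)$ preserves $D$ and conjugates $G$ to $G^{-1}$. On the axes,
\begin{equation}
\label{axes}
G(x,0)=(0,1-x),\quad P(x,0)=(h(x),0),\quad P(0,z)=(0,h^{-1}(z)).
\end{equation}
\end{lemma}

\prf
By (\ref{neutral}), $h(1-h(u))=1-u$ for all $u$. So $1-y=h(1-z)$, and the new value of $z$ is $h(1-h(x+y))=1-x-y$. This gives (\ref{twist}), whose Jacobian determinant is $1$ and whose inverse is $(x,z)\mapsto(h(1-x)-z,x)$. The set $D$ is symmetric because $z\mapsto h(1-z)$ is a decreasing involution. Finally, (\ref{axes}) follows from (\ref{twist}) and from (\ref{P}) with $b=h^{-1}$. \qed

\vskip 5pt
Firing maps were used by Mirollo and Strogatz \cite{MS}. Goel and Ermentrout \cite{GE} found the linear stability conditions for synchrony in all-to-all networks, but these are inconclusive under (\ref{A3}). L\"ucken and Yanchuk \cite{LY1,LY2} studied that degenerate case. They found two-cluster orbits homoclinic to synchrony, and described synchronization interrupted by increasingly rare excursions along them. That is the kind of synchronization at issue here. For continuously coupled phase oscillators, the counterpart of neutrality is an even coupling function. Three such oscillators always have a constant of motion; see Ashwin, Bick and Burylko \cite{ABB}. With pulses of positive strength, Theorem~\ref{thm1} will show that two different behaviors occur.

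The closest work in method is that of Katok and Krikorian \cite{KK}, on area-preserving maps near an unsplit separatrix of a {\em hyperbolic} fixed point. We compare the results in Section~\ref{sec:compare}.

\subsection{Charge injection and the infinitesimal phase response function}

Consider a neuron $dv/dt=f(v)>0$ whose voltage runs from $-\infty$ to $\infty$ in unit time, and let a pulse act by $v\mapsto v+\epsilon$. Set $Z(\varphi)=1/f(v(\varphi))$. The pulse acts on the phase by the time-$\epsilon$ map $h_\epsilon$ of the vector field $Z$. We assume
\begin{equation}
\label{Z}
\begin{gathered}
Z\in C^\infty([0,1]),\qquad Z>0 \mbox{ on }(0,1),\qquad Z(1-\varphi)=Z(\varphi),\\
Z \mbox{ vanishes at $0$ to finite order } p\ge2.
\end{gathered}
\end{equation}
Every such $Z$ comes from a neuron with even $f$, through $v=\int_{1/2}^\varphi ds/Z(s)$. For every $\epsilon>0$, the map $h_\epsilon$ satisfies (\ref{A1})--(\ref{A3}). It is neutral, because $\varphi\mapsto1-\varphi$ is $v\mapsto-v$. In the normalization of \cite{borgers}, the theta neuron has $Z=\sin^2(\pi\varphi)/\pi$.

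Linearizing $g(\varphi,\epsilon)=h_\epsilon(\varphi)-\varphi$ in $\epsilon$ gives the {\em infinitesimal phase response function}
$$
\tilde g(\varphi,\epsilon)=\epsilon Z(\varphi).
$$
As in \cite{borgers}, its prediction is what the oscillators do when $\tilde g$ is used in place of $g$. For small $\epsilon>0$, it too satisfies (\ref{A1})--(\ref{A3}).

\section{Synchrony in the mean and infinitesimal generators}

\subsection{Separated and synchronizing triples}

The {\em spread} $d$ of a state is $1$ minus its largest gap. This is the length of the shortest arc containing all three phases.

\begin{definition}
A state $s\in\Delta$ {\em stays separated} if the gaps of $G^n(s)$, $n\ge0$, have a positive lower bound. It {\em synchronizes in the mean} if
$$
\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}d(G^n(s))=0.
$$
\end{definition}

We use the mean because synchrony is a saddle. An orbit that passes near a corner leaves along an edge, which means that one oscillator gains a cycle on the other two and then rejoins them.

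\begin{lemma}
\label{lem:mean}
Suppose that every orbit in $\partial\Delta$ converges to the set of corners. Then every state whose orbit converges to $\partial\Delta$ synchronizes in the mean.
\end{lemma}

\prf
Any weak limit of the empirical measures of the orbit is $G$-invariant and supported on $\partial\Delta$. By Poincar\'e recurrence it is supported on the corners, where the continuous function $d$ vanishes. \qed

\vskip 5pt
For neutral $h$, the hypothesis holds by (\ref{A2}) and (\ref{axes}).

\subsection{Pulses with and without a generator}

\begin{definition}
We say that $h$ {\em has an infinitesimal generator} if it is the time-one map of a $C^1$ vector field on $[0,1]$ that vanishes at both endpoints.
\end{definition}

Informally, the pulse can then be delivered as a succession of identical infinitesimal pulses. Charge injections have this property by construction.

Call a smooth function {\em flat} on a set if it vanishes there with all its derivatives. Takens \cite{takens} proved that a $C^\infty$ local diffeomorphism of the line with $h(0)=0$ and $h'(0)=1$, for which $h-\mathrm{id}$ is not flat at $0$, is near $0$ the time-one map of a $C^\infty$ vector field $\xi$. The relation
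\begin{equation}
\label{xi}
\xi(h(\varphi))=h'(\varphi)\,\xi(\varphi)
\end{equation}
extends $\xi$ to a $C^\infty$ field on $[0,1)$, positive on $(0,1)$, with time-one map $h$. It need not be $C^1$ up to $\varphi=1$.

\begin{lemma}
\label{lem:gen}
We have $\xi\sim c\varphi^p$ at $0$, and any $C^1$ field with time-one map $h$ near $0$ equals $\xi$ near $0$. A neutral $h$ has an infinitesimal generator if and only if $\xi(\varphi)=\xi(1-\varphi)$ on $(0,1)$.
\end{lemma}

\prf
Let $X$ be such a field, with flow $h^t$. Then $X(h^t(\varphi))=(h^t)'(\varphi)X(\varphi)$ and $(h^t)'(0)=1$. Hence
$$
g(\varphi)=X(\varphi)\int_0^1(h^t)'(\varphi)\,dt\sim X(\varphi) \qquad (\varphi\to0).
$$
This applies to $\xi$ as well. So $X/\xi$ is $h$-invariant and tends to $1$ at $0$, and therefore $X=\xi$. If $X$ is a generator on $[0,1]$, this equality holds on $[0,1)$. By (\ref{neutral}), $X(1-\varphi)$ is then a generator too, so $\xi$ is symmetric. Conversely, a symmetric $\xi$ extends smoothly to $[0,1]$. \qed

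\vskip 5pt
For neutral $h$, let $\theta_0(\varphi)=\int_{1/2}^\varphi ds/\xi(s)$. This maps $(0,1)$ onto $\mathbb R$, and $\theta_0\circ h=\theta_0+1$. Define $M:\mathbb R\to\mathbb R$ by
\begin{equation}
\label{M}
M(\theta_0(\varphi))=-\theta_0(1-\varphi).
\end{equation}
Then $M(0)=0$, $M(\theta+1)=M(\theta)+1$, and $M'(\theta_0(\varphi))=\xi(\varphi)/\xi(1-\varphi)$. So $h$ has a generator exactly when $M$ is the identity. The map $M$ represents the {\em Mather invariant} of $h$, and Lemma~\ref{lem:gen} is a special case of a classical criterion; see \cite{EN}.

\section{Results}

\begin{theorem}
\label{thm1}
Let $h$ be neutral and satisfy (\ref{A1})--(\ref{A3}).

(a) If $h$ has an infinitesimal generator, every state with three distinct phases stays separated.

(b) If $h$ has no infinitesimal generator, the states with three distinct phases that synchronize in the mean form a set of Hausdorff dimension $2$ and Lebesgue measure $0$.
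\end{theorem}

The pulses in Theorem~\ref{thm1} need not be weak. Theorem~\ref{thm2} says that the infinitesimal phase response function misjudges the triple for every neuron satisfying (\ref{Z}), including the theta neuron.

\begin{theorem}
\label{thm2}
Let $Z$ satisfy (\ref{Z}). With the exact phase response function $g$, and for every $\epsilon>0$, every state with three distinct phases stays separated. With $\tilde g$, and for every sufficiently small $\epsilon>0$, all states in some neighborhood of $\partial\Delta$ synchronize in the mean.
\end{theorem}

Theorem~\ref{thm3} says that keeping more terms in $\epsilon$ cannot settle which case of Theorem~\ref{thm1} applies.

\begin{theorem}
\label{thm3}
Let $Z$ satisfy (\ref{Z}). There is $g^*\in C^\infty([0,1]\times[0,\infty))$, with $g^*-g$ flat on $\{\epsilon=0\}$, such that for every $\epsilon>0$ the map $\varphi\mapsto\varphi+g^*(\varphi,\epsilon)$ is neutral, satisfies (\ref{A1})--(\ref{A3}), and falls under Theorem~\ref{thm1}(b).
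\end{theorem}

\section{Proof of Theorem 1}

We work in the coordinates $(x,z)$ of Lemma~\ref{lem:twist} and put $\rho=x+z$. The change from $y$ to $z$ is tangent to the identity, so (\ref{Pexp}) holds with $z$ in place of $y$. Let
$$
L=\{(x,0):0\le x<1\}\cup\{(0,z):0\le z<1\}.
$$
Under $P$, orbits near $L$ descend the $z$-axis, pass the origin, and leave along the $x$-axis. One application of $G$ returns them to the $z$-axis. We compute the effect of one such lap. We write $A\asymp B$ if $A/B$ lies between two positive constants.

\subsection{A Hamiltonian along the axes}

\begin{lemma}
\label{lem:H}
There is $H\in C^\infty([0,1)^2)$, vanishing on $L$, with
$$
H=H_0+O(\rho^{p+2}),\qquad H_z(s,0)=H_x(0,s)=\xi(s),
$$
such that $P-\Phi$ is flat on $L$. Here $\Phi$ is the time-one map of $\dot x=H_z$, $\dot z=-H_x$.
\end{lemma}

\prf
{\em Step 1: the origin.} The Taylor series of $P$ at the origin is tangent to the identity, so it equals $\exp\hat X$ for a unique formal vector field $\hat X$ of order at least two. The coefficients of $\exp(t\hat X)$ are polynomials in $t$. For integer $t$ this formal map preserves area and both axes, so it does so for all $t$. Hence $\hat X$ has a formal Hamiltonian divisible by $xz$, which begins with $H_0$ by (\ref{Pexp}). By Borel's lemma, some smooth $H$ divisible by $xz$ has this Taylor series. Then $H\circ P-H$ is flat at the origin.

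{\em Step 2: conservation along $L$.} Suppose that along the $x$-axis
$$
H\circ P-H=e(x)z^k+O(z^{k+1}),
$$
as is true for $k=1$. The function $e$ is flat at $0$. By (\ref{axes}) and preservation of area,
$$
P(x,z)=\big(h(x)+O(z),\ z/h'(x)+O(z^2)\big).
$$
By (\ref{xi}), adding $u_k(x)\xi(x)^kz^k$ to $H$ therefore adds $(u_k\circ h-u_k)\xi^k$ to $e$. We cancel $e$ by taking
$$
u_k=-\sum_{n\ge1}(e/\xi^k)\circ h^{-n}.
$$
To see that this is legitimate, use the coordinate $\theta_0$. There $h$ is the unit translation, and $x\asymp|\theta_0|^{-1/(p-1)}$ near $0$. Flatness at $0$ means that all derivatives decay faster than any power as $\theta_0\to-\infty$. So the sum is smooth on $[0,1)$ and flat at $0$. The Taylor series of $H$ at the origin is unchanged, and we can continue with $k+1$.

Sum the corrections by Borel's method, multiplying the $k$-th by a sufficiently narrow cutoff in $z$. Each term is flat on the $z$-axis, and so is the sum. Then do the same along the $z$-axis, where $P$ acts as $h^{-1}$. Now $H\circ P-H$ is flat on $L$.

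The terms of first order in $z$ show that $H_z(x,0)/\xi(x)$ is $h$-invariant. It tends to $1$ at $0$, so it equals $1$. Likewise $H_x(0,z)=\xi(z)$. Thus $\Phi$ is defined near $L$, equals $P$ on $L$, and has the same Taylor series as $P$ at the origin.

{\em Step 3: timing along $L$.} Near the open $x$-axis use coordinates $(\theta,H)$, where $\theta$ is the flow time from a transversal. The area form is $d\theta\wedge dH$, and
$$
\Phi=(\theta+1,H),\qquad P=\big(\theta+1+\sigma(\theta,H),\ H+\mbox{flat}\big).
$$
Since $P$ preserves area, $\partial_\theta\sigma$ is flat on $\{H=0\}$. If $\sigma$ were not flat, we would have $\sigma=\sigma_kH^k+O(H^{k+1})$ with $k\ge1$ and a constant $\sigma_k\ne0$. The first component of $P-\Phi$ would then be
$$
\sigma_k\,\xi(h(x))\,\xi(x)^kz^k+O(z^{k+1}).
$$
The coefficient of $z^k$ is not flat at $x=0$, whereas $P-\Phi$ is flat at the origin. So $\sigma$ is flat. The same argument applies to the $z$-axis. \qed

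\subsection{The passage past synchrony}

Let $w=x-z$ and $m=H_x+H_z$, so that $\dot w=m$ along the flow. The leading terms of $m$ and $(\partial_x+\partial_z)m$ at the origin are
$$
c\,(2\rho^p-x^p-z^p)\quad\mbox{and}\quad cp\,(4\rho^{p-1}-x^{p-1}-z^{p-1}).
$$
On the rest of $L$, $m=\xi>0$. Fix $w_0<1$ close to $1$. Near $L\cap\{|w|\le w_0\}$ we have
\begin{equation}
\label{sizes}
m\asymp\rho^p,\qquad H\asymp xz\rho^{p-1},\qquad \rho\asymp|w|+H^{1/(p+1)}.
\end{equation}
The last relation follows from the second, since $x,z\ge\rho/4$ when $|w|\le\rho/2$.

The function $H$ increases from $0$ along each line of constant $w$. So $(w,H)$ are coordinates near $L$ for $|w|\le w_0$ and small $H>0$, and in these coordinates $\partial_H=m^{-1}(\partial_x+\partial_z)$. Integrating at fixed $H$, put
$$
\theta=\int_{1/2}^w\frac{dw}{m},\qquad \tau(H)=\int_{-1/2}^{1/2}\frac{dw}{m},\qquad \theta^-=\theta+\tau(H).
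$$
The coordinates $(\theta,H)$ extend smoothly to the open $x$-axis, where $\theta=\theta_0(x)$. The coordinates $(\theta^-,H)$ extend smoothly to the open $z$-axis, where $\theta^-=-\theta_0(z)$. We take $\theta_0(w_0)>22$ and, for small $\eta>0$, set
$$
\Omega=\{0<H<\eta,\ -\tau(H)-20<\theta<20\}.
$$
A function of $(\theta,H)$ is {\em negligible} if it and each of its derivatives is $O(H^N)$ for every $N$, uniformly on its domain.

\begin{lemma}
\label{lem:passage}
Let $\alpha=(p-1)/(p+1)\in(0,1)$. As $H\to0$,
\begin{equation}
\label{tau}
\tau^{(k)}(H)=O(H^{-\alpha-k})\quad(k\ge0),\qquad -\tau'(H)\asymp H^{-\alpha-1}.
\end{equation}
As long as the iterates remain in $\Omega$, the difference $P^n(\theta,H)-(\theta+n,H)$ is negligible, uniformly in $n$.
\end{lemma}

\prf
Derivatives of $m$ of order $j$ in $(x,z)$ are $O(\rho^{p-j})$. Hence
$$
\partial_H^k(1/m)=O(\rho^{-p-k(p+1)}).
$$
Also, $-\partial_H(1/m)=m^{-3}(\partial_x+\partial_z)m$ is $\asymp\rho^{-2p-1}$ near the origin and bounded elsewhere. Integrating in $w$ with the help of (\ref{sizes}) gives (\ref{tau}).

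By (\ref{sizes}), the distance $\min(x,z)$ to $L$ is $O(H^{1/(p+1)})$. So by Lemma~\ref{lem:H}, $P-\Phi$ and all its $(x,z)$-derivatives are $O(H^N)$ for every $N$. Since $1/m=O(1/H)$, each derivative of $(x,z)\mapsto(\theta,H)$ and of its inverse is bounded by a power of $1/H$. This proves the claim for $n=1$.

An orbit therefore crosses $\Omega$ in $O(H^{-\alpha})$ steps, during which $H$ changes by less than a factor of $2$. The errors in position add up to $O(nH^N)$, and
$$
DP^n=\prod\big(I+O(H^N)\big)=I+O(nH^N).
$$
For $k\ge2$, the chain rule and induction on $k$ give
$$
D^kP^{j+1}=\big(I+O(H^N)\big)D^kP^j+O(H^N),
$$
so $D^kP^n=O(nH^N)$. \qed

\subsection{The return map}

We first adjust the coordinates so that $P$ is exactly a translation in the box $\{|\theta|<4\}\subset\Omega$. Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_n\chi(\theta+n)=1$. For small $H$, define
$$
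(\Theta,E)=\frac{\sum_{|n|\le7}\chi(\theta\circ P^n)\,\big(\theta\circ P^n-n,\ H\circ P^n\big)}{\sum_{|n|\le7}\chi(\theta\circ P^n)}.
$$
This differs negligibly from $(\theta,H)$. The terms with $|n|\ge6$ vanish, so a shift of the index shows that $P$ acts in the box as $(\Theta,E)\mapsto(\Theta+1,E)$. Reducing $\Theta$ modulo $1$ gives an annulus $(\mathbb R/\mathbb Z)\times(0,\eta')$. It inherits the area form $dx\wedge dz$, and its area is finite.

The {\em return map} $\mathcal R$ is defined for small $E$ as follows. Take a representative with $|\Theta|<3$, apply $G$, and iterate $P$ through $\Omega$ until the box is reached again. Since $G$ commutes with $P$, the result modulo $1$ does not depend on the representative. So $\mathcal R$ is smooth and preserves area.

\begin{lemma}
\label{lem:return}
The map $\mathcal R:(\Theta,E)\mapsto(\bar\Theta,\bar E)$ has the form
\begin{equation}
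\label{return}
\bar E=\frac{E}{M'(\Theta)}+E^2\beta(\Theta,E),\qquad
\bar\Theta=M(\Theta)+E\gamma(\Theta,E)-\tau(\bar E),
\end{equation}
where $\beta$, $\gamma$ and all their derivatives are bounded.
\end{lemma}

\prf
Read $G$ from the coordinates $(\theta,H)$ to the coordinates $(\theta^-,H)$. It is smooth up to $H=0$, and there it equals $M$, by (\ref{axes}) and (\ref{M}). It preserves area, so it has the form
$$
\big(M(\theta)+H\gamma_0,\ H/M'(\theta)+H^2\beta_0\big)
$$
with smooth $\beta_0$ and $\gamma_0$. Passing from $\theta^-$ to $\theta$ subtracts $\tau$ of the new value of $H$. By Lemma~\ref{lem:passage}, the iterates of $P$ add an integer to $\theta$, up to negligible terms. The change to $(\Theta,E)$ also contributes only negligible terms. By (\ref{tau}), negligible errors remain negligible under the compositions involving $\tau$. We absorb them into $\beta$ and $\gamma$. \qed

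\vskip 5pt
We record two facts that relate $\mathcal R$ to the original dynamics.
\begin{itemize}
\item[(i)] During a lap that starts at height $E$, the distance from the $G$-orbit to $\partial D$ tends to $0$ uniformly as $E\to0$.
\item[(ii)] An interior point close to $\partial D$ stays close to $\partial D$ until it reaches the box, and it arrives there with small $E$.
\end{itemize}
Fact (i) follows from (\ref{sizes}), Lemma~\ref{lem:passage}, and the invariance of $\partial D$. For (ii), note that by (\ref{axes}), at most three applications of $G$ take any boundary point into $L\cap\{|w|\le1/2\}$. Nearby interior points are therefore taken into $\Omega$ with small $H$, and Lemma~\ref{lem:passage} applies.

\subsection{With a generator, distinct phases stay separated}

We use Moser's twist theorem \cite{moser} in the following form. There are $\ell$ and $\delta>0$ with this property: if a smooth map on $(\mathbb R/\mathbb Z)\times[0,1]$ is $\delta$-close in $C^\ell$ to $(\Theta,J)\mapsto(\Theta-J,J)$, and every graph over $\mathbb R/\mathbb Z$ meets its image, then the map has an invariant graph over $\mathbb R/\mathbb Z$.

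Suppose $h$ has a generator, so that $M$ is the identity. By (\ref{tau}), $J=\tau(E)$ is a coordinate for small $E$, and $J\to\infty$ as $E\to0$. Equation (\ref{return}) becomes
$$
\bar J=J+\nu,\qquad \bar\Theta=\Theta-J-\nu+E\gamma,\qquad
\nu=E^2\beta\int_0^1\tau'(E+tE^2\beta)\,dt.
$$
By (\ref{tau}), the derivatives $\partial_\Theta^j\partial_E^k$ of $\nu$ and of $E\gamma$ are $O(E^{1-\alpha-k})$. The operator $\partial_J=\tau'(E)^{-1}\partial_E$ preserves these bounds, because $\partial_E^k(1/\tau')=O(E^{1+\alpha-k})$. So $\nu$, $E\gamma$ and all their $(\Theta,J)$-derivatives are $O(E^{1-\alpha})$. After translation in $J$, the restrictions of $\mathcal R$ to the annuli $n\le J\le n+1$ therefore converge in $C^\infty$ to $(\Theta-J,J)$ as the integer $n$ tends to $\infty$.

By (\ref{return}), $\mathcal R$ is a diffeomorphism between one-sided neighborhoods of the circle $E=0$, followed by a shear that preserves $E$. Hence it maps the region between $E=0$ and a graph $\Gamma$ onto the region between $E=0$ and $\mathcal R\Gamma$. These regions have the same finite area, so $\Gamma$ meets $\mathcal R\Gamma$.

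Moser's theorem now gives invariant graphs arbitrarily close to $E=0$, and the regions beneath them are invariant. By (i) and (ii), for every $r>0$ there is $r'>0$ such that forward orbits starting within $r'$ of $\partial D$ remain within $r$ of it. By the reflection in Lemma~\ref{lem:twist}, the same holds for backward orbits. Consequently, a point farther than $r$ from $\partial D$ never comes within $r'$ of it. This proves (a).

\subsection{Without a generator, some triples synchronize}

Now $M'$ is nonconstant and has mean $1$. So there are $\kappa>0$ and a closed interval $I$, of length strictly between $0$ and $1$, on which
$$
\log M'\ge2\kappa\quad\mbox{and}\quad|(\log M')'|\ge3\kappa.
$$
A lap that starts with $\Theta\in I$ ends closer to the boundary. We construct orbits all of whose laps start there.

Put $Y=\log E$. By (\ref{return}),
$$
\bar Y=Y-\log M'(\Theta)+O(E),
$$
and the first derivatives of the error in $(\Theta,Y)$ are also $O(E)$. Call a curve {\em admissible} if it is a $C^1$ graph $Y(\Theta)$ over $I$ with $|Y'|\le\kappa$ and $E\le E_*$. If $E_*$ is small enough, then along every admissible curve
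$$
\bar Y\le Y-\kappa,\qquad \kappa\le\left|\frac{d\bar Y}{d\Theta}\right|\le C,
$$
and, by (\ref{tau}),
$$
\left|\frac{d\bar\Theta}{d\Theta}\right|=\left|O(1)-\bar E\,\tau'(\bar E)\frac{d\bar Y}{d\Theta}\right|\asymp E^{-\alpha}.
$$
Here $E$ varies along the curve by at most a factor $e^\kappa$. The lifted image is thus a graph over an interval of length $\asymp E^{-\alpha}$, with slope $O(E^\alpha)$. For small $E_*$, it contains $\asymp E^{-\alpha}$ disjoint admissible curves.

Start with any admissible curve, repeat this selection, and pull the selected curves back to $I$. We obtain nested finite families of closed intervals, whose intersection is a nonempty compact set $K$. For points of $K$, the height after $n$ laps satisfies $E_n\le E_*e^{-\kappa n}$. By (i) and Lemma~\ref{lem:mean}, these points synchronize in the mean.

To find the dimension of $K$, give $I$ mass $1$ and divide the mass of each interval equally among its children. The mass and the length of an interval of generation $n$ both lie within a factor $C^n$ of $\prod_{j<n}E_j^\alpha$. So its mass is at most $C^{2n}$ times its length, and its length is $O(e^{-an^2})$ for some $a>0$.

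Let $U$ be an interval of small length $r$. Cover $K\cap U$ by the maximal intervals of the construction that meet $U$ and have length at most $r$. They are disjoint and lie in an interval of length $3r$. Their parents are longer than $r$, so their generations are $O(\sqrt{\log(1/r)})$. The mass of $U$ is therefore at most
$$
3r\exp\left(O\big(\sqrt{\log(1/r)}\big)\right)=O(r^s)\quad\mbox{for every } s<1.
$$
By the mass distribution principle, $K$ has Hausdorff dimension $1$.

Every segment $I\times\{E\}$ with $E\le E_*$ is admissible. So the Borel set $S$ of interior states that synchronize in the mean meets each of these segments in a set of dimension $1$. By Marstrand's slicing theorem \cite[Chapter 7]{falconer}, almost every line of a parallel family meets $S$ in dimension at most $\max(0,\dim S-1)$. Hence $\dim S=2$.

Finally, $S$ is invariant and $G$ preserves a finite area. Birkhoff's ergodic theorem shows that the integral of $d$ over $S$ equals that of its time average, which is $0$. Since $d>0$ on $S$, the set $S$ has measure zero. This proves (b), and with it Theorem~\ref{thm1}.

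\section{Proof of Theorem 2}

The map $h_\epsilon$ has the generator $\epsilon Z$, so the first assertion follows from Theorem~\ref{thm1}(a). For the second, take
$$
h=\mathrm{id}+\epsilon Z,\qquad b=\mathrm{id}-\epsilon Z.
$$
We return to the coordinates $(x,y)$ and put $\rho=x+y$. With $W(u)=\int_0^uZ$, let
$$
V(x,y)=W(x+y)-W(x)-W(y)=xy\int_0^1\!\!\int_0^1Z'(sx+ty)\,ds\,dt.
$$
This is the constant of motion of the corresponding continuously coupled system (compare \cite{ABB}). Since $W(x+y)=W(1)-W(1-x-y)$, it is symmetric in the three gaps. It vanishes on $\partial\Delta$. Also $V_x(0,u)=Z(u)$, and $V\asymp xy\rho^{p-1}$ near the origin. We show that $V$ shrinks by a fixed factor in each lap.

\subsection{Contraction along an edge}

By (\ref{P}), $P(0,u)=(0,\bar u)$ with
$$
\bar u=b(b(h(u)))=u-\epsilon Z-\epsilon^2ZZ'+O(\epsilon^3),
$$
and the $x$-derivative of the first component of $P$ at $(0,u)$ is $h'(u)$. So $\log(V\circ P/V)$ extends continuously to the open edge, with value
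$$
\psi(u,\epsilon)=\log\frac{(1+\epsilon Z'(u))\,Z(\bar u)}{Z(u)}.
$$
We need an expansion that is uniform up to the endpoints. The quotient
$$
\frac{Z(u+tZ(u))}{Z(u)}=1+t\int_0^1Z'\big(u+stZ(u)\big)\,ds
$$
is smooth for $u\in[0,1]$ and small $t$. It equals $1+tZ'(u)+O(u^{2p-2})$ near $u=0$, and similarly near $u=1$. Apply this to each of the three steps from $u$ to $\bar u$. We find that
$$
u-\bar u=\epsilon Z(u)\,(1+O(\epsilon))
$$
uniformly, and that $\psi$ is smooth and vanishes at both endpoints to order at least $2p-2\ge p$. Hence $\psi/Z$ is smooth in $(u,\epsilon)$. Its Taylor expansion in $\epsilon$ gives, uniformly in $u$,
$$
\psi=\epsilon^2Z\left(\frac{Z''}{2}-\frac{2Z'^2}{Z}+O(\epsilon)\right)
=\epsilon\,(u-\bar u)\left(\frac{Z''}{2}-\frac{2Z'^2}{Z}+O(\epsilon)\right).
$$

For small $\epsilon$, every orbit $(u_n)_{n\in\mathbb Z}$ in the open edge decreases from $1$ to $0$. In particular, the hypothesis of Lemma~\ref{lem:mean} holds. Summing $\psi$ along such an orbit produces a Riemann sum of mesh $O(\epsilon)$. Since $\int_0^1Z''=0$,
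\begin{equation}
\label{fisher}
\sum_{n\in\mathbb Z}\psi(u_n,\epsilon)=-2\epsilon\int_0^1\frac{Z'(u)^2}{Z(u)}\,du+O(\epsilon^2),
\end{equation}
uniformly over orbits. For the theta neuron, the leading term is $-4\pi\epsilon$.

Fix $\epsilon$ so small that all the sums (\ref{fisher}) are at most $-3\lambda$ for some $\lambda>0$. From here on, constants may depend on $\epsilon$. The terms with $u_n$ within $r$ of an endpoint contribute $O(r)$ in total.

\subsection{Little changes near a corner}

Near the origin, $V=H_0/\epsilon+O(\rho^{p+2})$. By (\ref{Pexp}), the terms of order $2p$ in $V\circ P-V$ cancel, so $V\circ P-V=O(\rho^{2p+1})$. Next, $G$ differs by $O(\rho^p)$ from the cyclic permutation of the gaps, which preserves $V$. So $V\circ G-V=O(\rho^{2p})$. Both differences are smooth and vanish on the axes, so they are divisible by $xy$. Dividing by $V\asymp xy\rho^{p-1}$ gives
\begin{equation}
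\label{corner}
\log(V\circ P/V)=O(\rho^p),\qquad\log(V\circ G/V)=O(\rho).
\end{equation}

Let $B=\{\rho\le r\}$, with $r$ small. By (\ref{Pexp}), each application of $P$ in $B$ increases $x-y$ by at least a constant times $\rho^p$. So $\sum\rho^p=O(r)$ over any stay in $B$, and by (\ref{corner}), $\log V$ changes by $O(r)$ during the stay. For an interior orbit, $\rho$ is therefore bounded below during the stay, and so the stay is finite.

\subsection{A full lap}

Start at an interior point of $\Delta$ in $B$, with $V$ very small. Below, $o(1)$ refers to $V\to0$ at fixed $r$.

Iterate $P$ until the orbit leaves $B$. At the exit, $r<\rho\le2r$, and the orbit is within $o(1)$ of an axis. That axis is the $x$-axis, since $P$ decreases $\rho$ near the $y$-axis. Now apply $G$ once. The point is within $o(1)$ of
$$
\Sigma=\{(0,1-h(x)):r\le x\le2r\},
$$
and $\log V$ has changed by $O(r)$ so far. Finally apply $P^{n_0}$, where $n_0=n_0(r)$ is chosen so that $P^{n_0}\Sigma\subset\{\rho<r\}$. The orbit is back in $B$. By (\ref{fisher}) and continuity, this last stage adds at most $-3\lambda+O(r)+o(1)$ to $\log V$.

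Choose first $r$, and then the bound on the initial $V$, so small that each lap decreases $\log V$ by at least $\lambda$. The laps then repeat indefinitely, and the orbit converges to $\partial\Delta$. Every boundary point has a $G$-iterate in $\{\rho<r,\ V=0\}$, so the same conclusion holds in a neighborhood of every boundary point. Lemma~\ref{lem:mean} completes the proof of Theorem~\ref{thm2}.

\section{Proof of Theorem 3}

We use the voltage $v=\int_{1/2}^\varphi ds/Z(s)$, in which $h_\epsilon$ is translation by $\epsilon$, and slightly enlarge the jumps whose midpoints are near $0$. Choose an even $C^\infty$ function $\omega\ge0$, supported in $[-1/4,1/4]$, with $\omega(0)>0$ and $|\omega'|\le1$. Put
$$
j(s)=\epsilon+e^{-1/\epsilon}\,\omega(s/\epsilon),
$$
and define $h^*_\epsilon$ in the voltage coordinate by
$$
s-\tfrac12j(s)\ \mapsto\ s+\tfrac12j(s),\qquad s\in\mathbb R.
$$
Since $|j'|\le e^{-1/\epsilon}/\epsilon<1$ and $j>0$, this is an increasing diffeomorphism that moves every point to the right. It agrees with $h_\epsilon$ outside $[-3\epsilon/4,-\epsilon/4]$, so (\ref{A1})--(\ref{A3}) hold. Since $j$ is even, $v\mapsto-v$ conjugates it to its inverse, so it is neutral.

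Let $g^*$ be its phase response function, with $g^*(\cdot,0)=0$. The function $e^{-1/\epsilon}\omega(s/\epsilon)$ extends smoothly to $\epsilon=0$ and is flat there. By the implicit function theorem, $g^*$ is $C^\infty$ and $g^*-g$ is flat on $\{\epsilon=0\}$.

Now express the field $\xi$ of $h_\epsilon^*$ in the voltage coordinate. By the uniqueness in Lemma~\ref{lem:gen}, it equals $\epsilon$ near $v=-\infty$. By (\ref{xi}), it equals $\epsilon$ for all $v\le\epsilon/4$. Again by (\ref{xi}), it is nonconstant on $[\epsilon/4,3\epsilon/4]$, because $h^*_\epsilon$ is not a translation on the preimage of that interval. From there on it is $\epsilon$-periodic. So it is constant near $-\infty$ but not near $+\infty$, and cannot be symmetric. By Lemma~\ref{lem:gen}, $h_\epsilon^*$ has no generator. This proves Theorem~\ref{thm3}.

\section{Summary and a closing comparison}

\subsection{Summary}

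Under (\ref{A1})--(\ref{A3}), neutrality of a pair makes the triple conservative, but does not decide whether it can synchronize. That is decided by whether the pulse has an infinitesimal generator, a property that can be read neither from the strobe map nor from the expansion in the pulse strength. For charge injections satisfying (\ref{Z}), the infinitesimal phase response function is the generator. Using it as the response itself replaces a flow by one Euler step, and (\ref{fisher}) shows that for weak pulses the resulting error always draws nearly synchronous triples toward synchrony in the mean.

The proofs do not cover responses that change sign or are flat at firing, nor networks of more than three oscillators.

\subsection{Comparison with the Katok--Krikorian theorem}
\label{sec:compare}

Katok and Krikorian \cite{KK} consider a smooth area-preserving map with an unsplit separatrix at a hyperbolic fixed point. They prove that invariant circles accumulate on the separatrix when the map is a small perturbation of the time-one map of a Hamiltonian flow. They also construct examples in which the separatrix is unstable. Kong and Wang \cite{KW} give quantitative conditions for accumulation. Section 4 follows the general plan of \cite{KK}: a normal form at the saddle, a return map on a glued fundamental domain, and an invariant curve theorem. Escaping sets of full dimension for maps with unbounded twist appear in De Simoi's work on Fermi acceleration \cite{desimoi}.

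The degenerate saddle of Theorem~\ref{thm1} leads to a different kind of conclusion. In one lap, $E$ is multiplied by about $1/M'$, and the passage time changes by an amount of order $|E\tau'(E)\log M'|$. At a hyperbolic saddle, $\tau$ is logarithmic, so this amount is small whenever $M'$ is close to $1$. Under (\ref{A3}), $|E\tau'(E)|$ grows like $E^{-\alpha}$, so any deviation of $M'$ from $1$ is amplified without bound near synchrony. This is why Theorem~\ref{thm1} gives a necessary and sufficient condition with no smallness hypothesis, and why the exponentially small change in Theorem~\ref{thm3} is enough to reverse the answer.

\end{document}
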